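\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Which Communication Links Can the Plant Replace? An Exact Answer for Linear Control of Stable, Strongly Connected Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
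In optimal frequency control, the flow on a power line can stand in for one failed communication link. We determine how far this principle extends. We consider any stable, strongly connected linear plant with a known model, whose control stations share a clock but exchange no messages. The inputs must converge exponentially to their optimal values, for every initial state of the plant and every smooth, exponentially convergent disturbance. We introduce a subspace recursion that partitions the stations into blocks, and prove that linear controllers can replace a link if and only if its two ends lie in one block. They can reach an optimum that is linear in the disturbance if and only if every steady state that looks optimal to each block is optimal. In that case, a periodic controller settles in finite time once the disturbance stops changing.

For nonlinear controllers, the same condition is sufficient when the optimum is continuous and piecewise affine, as in quadratic programming. It is necessary whenever the recursion stops after one step. As an application, we obtain an exact cut condition for optimal dispatch in controllable linearized grids in which every bus is controlled or has an uncertain load.
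\end{abstract}

\section{Introduction}

Frequency control has to match supply with demand, and it has to share the effort at least cost. The frequency tells every bus whether the first task is complete, but it does not reveal whether the marginal costs agree. Distributed controllers therefore exchange marginal costs over a communication network \cite{zhao,dorfler}. The same need arises whenever feedback is used to optimize the steady state of a large system \cite{hauswirth,lawrence}, because a station usually cannot tell from its own sensors whether the operating point is optimal.

In \cite{source}, Parandehgheibi, Turitsyn and Modiano observe that the grid itself can carry the missing information. Using a line flow and a suitably initialized auxiliary variable, they preserve the optimal equilibrium after one link failure. For several failures, their scheme has no optimality guarantee. In \cite{zhang} and \cite{weitenberg}, the authors remove communication altogether and accept an error in either the cost or the frequency. In \cite{wang}, the authors study communication-free feedback optimization for general stable linear plants. Their controller reaches a Nash equilibrium, which is in general suboptimal.

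Decentralized control theory offers two related lines of work. In \cite{davison}, exact regulation is characterized when each station measures its own regulation error. Here that error is the distance to the optimum, which no station measures. In \cite{kobayashi,anderson,khargonekar}, the stations signal to each other through the plant in order to steer or stabilize it, and in \cite{miller} such signaling gives nearly centralized LQR performance. In those problems the transmitted data tend to zero, and the signals vanish with them.

A load or a marginal cost does not tend to zero. If the stations keep sending it through the plant, the inputs never settle. If they stop, a passing disturbance may corrupt the last transmission and leave a permanent error. To replace a link, the plant must support signaling that is both exact and eventually silent. We characterize the pairs of stations for which it does. For stable, strongly connected linear plants, with a known model and a common clock, we prove the following statements about exponential convergence.

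\begin{enumerate}
\item \textbf{Links.} The recursion (\ref{recursion}) partitions the stations into \emph{blocks}. Linear controllers can replace exactly the links that lie inside blocks (Corollary \ref{cor:link}).
\item \textbf{Optimal control.} Linear controllers can reach a linear optimum if and only if the blocks can verify it separately. This is a rank condition (Theorem \ref{thm:linear}). Its necessity holds for time-varying controllers of unlimited memory, with no assumption on the zeros of the plant.
\item \textbf{Constraints.} Verifiability suffices for continuous piecewise affine optima (Theorem \ref{thm:nonlinear}). If the recursion stops after one step, it is also necessary for nonlinear controllers (Theorem \ref{thm:necessity}).
\item \textbf{Power grids.} For the controllable grids of Section \ref{Grid_Sec}, the criterion becomes a cut condition on the sensors (Theorem \ref{thm:grid}).
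\end{enumerate}

The idea of replacing a message by an initialized conserved quantity comes from \cite{source}. We also use parity relations \cite{chow}, modulating functions \cite{shinbrot}, polynomial descriptions of trajectories \cite{polderman}, and two ideas from distributed computing: pasting executions together \cite{fischer} and local checking \cite{awerbuch}. To our knowledge, the recursion and the resulting characterizations are new.

Section \ref{Model_Sec} sets up the problem. Section \ref{Blocks_Sec} defines the blocks and proves necessity. Section \ref{Link_Sec} replaces one link, and Section \ref{Control_Sec} builds the controllers. Section \ref{Grid_Sec} returns to the power grid, and Section \ref{Conclusion_Sec} concludes.

\section{System Model}\label{Model_Sec}

Consider $N$ control stations attached to the plant
\begin{subequations}\label{plant}
\begin{align}
\dot x&=Ax+Bu+Ew,\\
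y&=Cx+Ju+Fw.
\end{align}
\end{subequations}
Station $i$ chooses the subvector $u_i$ and measures the subvector $y_i$. The disturbance $w$ and the initial state $x(0)$ are unknown. A \emph{trajectory with disturbance $w$} is a pair $(u,y)$ that satisfies (\ref{plant}) for some $x(0)$. A surviving communication link can be modeled as an input of one station that is an output of another. Any sensor error that must be tolerated is a component of $w$.

Let $G(s)$ and $H(s)$ be the transfer matrices from $u$ and from $w$ to $y$, and let $G_0=G(0)$ and $H_0=H(0)$. We assume throughout that $A$ is Hurwitz. We also assume that the plant is \emph{strongly connected}; i.e., so is the directed graph with an arc $i\to j$ whenever $G_{ji}\not\equiv0$.

All signals are smooth on $[0,\infty)$, and $|\cdot|$ is the maximum norm. Let $\cD$ be the space of signals $f$ such that, for some $\epsilon>0$, $f$ and each of its derivatives are $O(e^{-\epsilon t})$. A disturbance is \emph{admissible} if $w-\bar w\in\cD$ for a constant $\bar w$.

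The objective is given by a \emph{target} $\rho$, which assigns the desired steady-state input to every $\bar w$. Typically, $\rho(\bar w)$ is the optimal $u$ in
\begin{equation}\label{opt}
\min_{(u,y)\in\mathcal P}\ \mathrm{Cost}(u,y)\quad\text{s.t.}\quad y=G_0u+H_0\bar w.
\end{equation}
Suppose that the cost is a quadratic form and is strictly convex in $u$ once $y$ is eliminated. Without the constraint set $\mathcal P$, the target is linear. If $\mathcal P$ is a polyhedron and (\ref{opt}) is always feasible, the target is continuous and \emph{piecewise affine}, by which we mean affine on each of finitely many polyhedra \cite{bemporad}.

\begin{definition}\label{def:controller}
A \emph{decentralized controller} consists of one causal map $y_i\mapsto u_i$ between smooth signals for each station. It is \emph{linear} if these maps are linear. It \emph{reaches} $\rho$ if, for every $x(0)$ and every admissible $w$, the closed loop has a solution, and every solution satisfies $u-\rho(\bar w)\in\cD$.
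\end{definition}

The maps may depend on the model and on time, so the stations share a clock. As in \cite{source}, the designer chooses the initial states of the controllers.

We use the following notation. Let $\partial=d/dt$ and $\chi(s)=\det(sI-A)$. The matrices $\tilde G=\chi G$ and $\tilde H=\chi H$ are polynomial. Applying $\adj(\partial I-A)$ to the state equation shows that every trajectory satisfies
\begin{equation}\label{io}
\chi(\partial)y=\tilde G(\partial)u+\tilde H(\partial)w.
\end{equation}
Let $\Pi_i$ keep the coordinates of station $i$ and set the others to zero. It acts on inputs, on outputs and on pairs $(u,y)$. For $\alpha\in\R^N$, let
\[
\Lambda_\alpha=\sum_i\alpha_i\Pi_i,\qquad [\alpha,G]=\Lambda_\alpha G-G\Lambda_\alpha .
\]
The column space of a matrix over the field $\R(s)$ of rational functions is denoted by $\im$.

\section{Limits of Decentralized Control}\label{Blocks_Sec}

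\subsection{Blocks of Stations}

Take an undisturbed trajectory, and multiply the signals of each station $i$ by $\alpha_i$. Any linear local control law that held before still holds. The plant equation fails by $[\alpha,G]u$, but this goes unnoticed if a disturbance could have produced the same term. A rescaling that goes unnoticed can also be applied to the effects of disturbances, and these can then hide further rescalings.

Accordingly, let $\cA_0\subset\R^N$ be the space of constant vectors, and define
\begin{subequations}\label{recursion}
\begin{align}
\cS_k&=\sum_{\beta\in\cA_k}\Lambda_\beta\im H,\\
\cA_{k+1}&=\{\alpha\in\R^N:\ \im[\alpha,G]\subset\cS_k\}.
\end{align}
\end{subequations}
Here $\cA_k$ is a real subspace and $\cS_k$ is a subspace over $\R(s)$. It is enough to sum over a basis of $\cA_k$, so each step is a finite computation in linear algebra.

\begin{lemma}\label{lem:blocks}
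The recursion becomes stationary within $N-1$ steps, with limits $\cA^*$ and $\cS^*$. There is a partition of the stations such that $\cA^*$ consists of the vectors that are constant on each part.
\end{lemma}

\begin{IEEEproof}
We have $\cA_0\subset\cA_1$, and the recursion is monotone. Counting dimensions gives the first claim.

We show by induction on $k+l$ that, if $\alpha\in\cA_k$ and $\beta\in\cA_l$, then the entrywise product $\alpha\beta$ lies in $\cA_{k+l}$. This is clear if $k=0$ or $l=0$. Otherwise, the columns of
\[
[\alpha\beta,G]=\Lambda_\alpha[\beta,G]+[\alpha,G]\Lambda_\beta
\]
lie in $\Lambda_\alpha\cS_{l-1}+\cS_{k-1}$. By the induction hypothesis, this space is contained in $\cS_{k+l-1}$.

Thus $\cA^*$ contains the constants and is closed under products. Group together the stations on which every element of $\cA^*$ agrees. A generic element takes distinct values on distinct groups, and polynomials in that element give every vector that is constant on the groups.
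\end{IEEEproof}

We call these parts \emph{blocks}. For a block $a$, let $\Pi_a=\sum_{i\in a}\Pi_i$.

As an example, take three stations with scalar inputs, where station $i$ measures $u_1+u_2+u_3+w_i$. In addition, station 2 measures $u_1+w_0$, and station 3 measures $\mu u_2+w_0$. The first three output directions lie in $\im H$. On the last two outputs, $\im H$ is spanned by $(1,1)$, and $\im[\alpha,G]$ is spanned by $(\alpha_2-\alpha_1,0)$ and $(0,\mu(\alpha_3-\alpha_2))$. If $\mu\ne0$, there is a single block. If $\mu=0$, then $\cA_1=\{\alpha:\alpha_1=\alpha_2\}$ and $\cA_2=\R^3$, so there are three blocks. Yet in the latter case a central observer could recover $u_1$ exactly. Redundancy among the sensors is therefore not enough to join stations in a block.

\subsection{A Necessary Condition}

A \emph{steady state for $\bar w$} is a constant pair $d=(u,G_0u+H_0\bar w)$. It is a trajectory with disturbance $\bar w$. Let $\cO$ be the set of steady states with $u=\rho(\bar w)$, as $\bar w$ varies. We say that $d$ \emph{looks optimal to block $a$} if $\Pi_ad\in\Pi_a\cO$.

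\begin{definition}
The target $\rho$ is \emph{verifiable} if, for every $\bar w$, each steady state for $\bar w$ that looks optimal to all blocks has $u=\rho(\bar w)$.
\end{definition}

\begin{theorem}\label{thm:necessity}
Suppose that a decentralized controller reaches $\rho$. Then $\rho$ is verifiable in each of the following cases:
\begin{enumerate}
\item[(a)] the controller and the target are linear;
\item[(b)] $\cA_1=\cA^*$, with any controller and any target.
\end{enumerate}
\end{theorem}

The proof uses two spaces of transients, caused by the inputs and by the disturbance respectively:
\begin{align*}
\cU&=\{(\chi(\partial)\eta,\ \tilde G(\partial)\eta):\eta\in\cD\},\\
\cH&=\{(0,\ \tilde H(\partial)\nu):\nu\in\cD\}.
\end{align*}

\begin{lemma}\label{lem:transients}
The following statements hold.
\begin{enumerate}
\item[(i)] Each element of $\cU$ is a trajectory with disturbance zero. Each element of $\cH$ is a trajectory with a disturbance in $\cD$.
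\item[(ii)] If two trajectories have the same initial state and disturbance, and their inputs differ by an element of $\cD$, then their difference lies in $\cU$.
\item[(iii)] If $\alpha\in\cA_{k+1}$, then $\Lambda_\alpha\cU\subset\cU+\sum_{\beta\in\cA_k}\Lambda_\beta\cH$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The proof is given in Appendix \ref{App_Transients}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:necessity}]
Let $\cK$ be the set of pairs $(u,y)$ that obey all the local control laws, whether or not they obey the plant. Set $\cM=\cK+\cU$.

Take any trajectory with an admissible disturbance and with $u-\rho(\bar w)\in\cD$. Run the closed loop with the same initial state and disturbance. By Lemma \ref{lem:transients}(ii), the two trajectories differ by an element of $\cU$, so the first lies in $\cM$. In particular, $\cO\subset\cM$. If $\rho(0)=0$, then also $\cH\subset\cM$.

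Let $d$ be a steady state for $\bar w$ that looks optimal to all blocks. Then $d=\sum_a\Pi_ao_a$ for some $o_a\in\cO$.

(a) Here $\cK$ is a linear space that is invariant under every $\Lambda_\alpha$. We claim that the linear space $\cM$ is invariant under $\Lambda_\alpha$ for all $\alpha\in\cA_k$. This is clear for $k=0$. If it holds for $k$ and $\alpha\in\cA_{k+1}$, then Lemma \ref{lem:transients}(iii) and $\cH\subset\cM$ give
\[
\Lambda_\alpha\cM\subset\cK+\cU+\sum_{\beta\in\cA_k}\Lambda_\beta\cH\subset\cM .
\]
By Lemma \ref{lem:blocks}, $\cM$ is thus invariant under each $\Pi_a$, and $d\in\cM$. Write $d=\kappa+b$ with $\kappa\in\cK$ and $b\in\cU$. Then $\kappa=d-b$ is a trajectory with disturbance $\bar w$ that obeys the controller. Its input tends both to $\rho(\bar w)$ and to the input of $d$, so the two are equal.

(b) Since $\cO\subset\cM$, there are $b_a\in\cU$ with $o_a+b_a\in\cK$. Each control law involves only one station, so
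\[
\kappa=\sum_a\Pi_a(o_a+b_a)=d+\sum_a\Pi_ab_a
\]
also lies in $\cK$. The indicator of each block lies in $\cA_1$. Lemma \ref{lem:transients}(iii) therefore gives $\kappa\in d+\cU+\cH$. Hence $\kappa$ is a closed-loop trajectory with an admissible disturbance of limit $\bar w$, and we conclude as in (a).
\end{IEEEproof}

\section{Replacing a Single Link}\label{Link_Sec}

We now show that two stations in one block can share a persistent value using signals that die out.

Fix any $T>0$, and call $[kT,(k+1)T]$ \emph{round} $k$. Each round is divided into finitely many slots by the same schedule, and each operation below has its own slot. In round $k$, the input equals a constant set point $v_k$ plus \emph{pulses}. A pulse is a linear combination of finitely many fixed test functions; i.e., smooth functions supported inside a slot. Its size is the size of its coefficients. In the last slot, the set point moves to $v_{k+1}$ along a fixed smooth step. Let
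\[
V_k=\max_{kT\le t\le(k+1)T}|w(t)-\bar w| .
\]
The constants in $O(\cdot)$ may depend on $T$, but not on $k$, $x(0)$ or $w$.

For a polynomial $\gamma$ and a test function $\varphi$, integration by parts gives
\[
\int\varphi\,\gamma(\partial)f\,dt=\int\big(\gamma(-\partial)\varphi\big)f\,dt .
\]
Thus such integrals require no differentiation of measurements, and they are $O(V_k)$ when $f=w-\bar w$. Also, $\gamma(-\partial)\varphi\ne0$ if $\gamma$ and $\varphi$ are nonzero, by uniqueness for linear differential equations.

\subsection{Measuring and Broadcasting}

To \emph{measure}, take a slot without pulses and a test function with $\int\varphi=1$. By (\ref{io}), station $i$ obtains
\begin{equation}\label{measure}
\hat y_i=\frac{\int\varphi\,\chi(\partial)y_i\,dt}{\chi(0)}=(G_0v_k+H_0\bar w)_i+O(V_k).
\end{equation}

To send a number $m$ along an arc $i\to j$, choose a nonzero entry $\gamma$ of $\tilde G_{ji}$. Take $\varphi\ne0$ with $\int\varphi=0$, and let $\psi=\gamma(-\partial)\varphi$. Station $i$ adds $m\psi/\int\psi^2$ to the input in the column of $\gamma$. Station $j$ computes $\int\varphi\,\chi(\partial)y'$, where $y'$ is the output in the row of $\gamma$. The constants $v_k$ and $\bar w$ contribute nothing, so the result is $m+O(V_k)$.

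By strong connectivity, relaying lets any station \emph{broadcast} $m$ to all stations. The errors are $O(V_k)$, and the pulses have size $O(|m|+V_k)$. A broadcast is therefore suitable only for quantities that tend to zero.

\subsection{A Virtual Link}

\begin{theorem}\label{thm:link}
Let $i\ne j$ lie in the same block, and suppose that station $i$ holds a number $m_k$ in round $k$. There is a linear routine, run once per round, after which station $j$ holds $m_k+O(V_k)$. For $k\ge1$, all its pulses have size
\begin{equation}\label{pulses}
O(|m_k-m_{k-1}|+V_{k-1}+V_k).
\end{equation}
\end{theorem}

\begin{IEEEproof}
We construct a register with one entry per station. No disturbance can change its sum over any block, while the inputs can move it in every other direction.

\emph{The conserved sums.} Choose polynomial row vectors $q_l$ whose common kernel is $\cS^*$. Let $h$ exceed the degrees of all the rows $q_l[\alpha,\tilde G]$, and put $q=\sum_ls^{lh}q_l$. Then $q$ annihilates $\cS^*$. The summands of $q[\alpha,\tilde G]$ involve disjoint sets of powers of $s$, so
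\begin{equation}\label{kernel}
q[\alpha,\tilde G]=0\iff\im[\alpha,G]\subset\cS^*\iff\alpha\in\cA^* .
\end{equation}
Reserve a writing slot, with a test function $\varphi\ne0$ such that $\int\varphi=0$. In this slot, each station $l$ computes from its own signals
\[
\zeta_l=\int\varphi\,q(\partial)\big(\chi(\partial)\Pi_ly-\tilde G(\partial)\Pi_lu\big)\,dt,
\]
and adds $\zeta_l$ to a stored number $z_l$. Initially, $z=0$. By (\ref{io}),
\begin{equation}\label{shares}
\alpha^T\zeta=\int\varphi\Big((q[\alpha,\tilde G])(\partial)u+(q\Lambda_\alpha\tilde H)(\partial)w\Big)dt .
\end{equation}
Both terms vanish when $\alpha\in\cA^*$. Hence $z$ always lies in $\mathcal Z=(\cA^*)^\perp$, the space of vectors with zero sum over every block.

\emph{Writing.} If $u=v_k+\psi$ in the writing slot, then (\ref{shares}) gives $\zeta=\Phi\psi+O(V_k)$, where the linear map $\Phi$ is defined by
\[
\alpha^T\Phi\psi=\int\big((q[\alpha,\tilde G])(-\partial)\varphi\big)\psi\,dt .
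\]
By (\ref{kernel}), this vanishes for all vector test functions $\psi$ exactly when $\alpha\in\cA^*$. Thus the range of $\Phi$ is $\mathcal Z$. Fix a linear map $\Psi$ from $\R^N$ to vector test functions such that $\Phi\Psi\delta=\delta$ for $\delta\in\mathcal Z$.

\emph{The routine.} Let $\e_l$ denote the unit vectors. Since $i$ and $j$ lie in one block,
\[
\delta=z-m_k(\e_j-\e_i)\in\mathcal Z .
\]
Each station $l\ne j$ knows $\delta_l$ and broadcasts it. The entries of $\delta$ sum to zero, so every station obtains an estimate $\delta+O(V_k)$ of the whole vector. In the writing slot, each station applies $-\Psi$ to its estimate and injects its own components of the result. The total pulse is $-\Psi\delta$ plus a pulse of size $O(V_k)$. The register becomes
\[
z-\delta+O(V_k)=m_k(\e_j-\e_i)+O(V_k),
\]
and station $j$ reads $z_j=m_k+O(V_k)$.

All pulses have size $O(|\delta|+V_k)$. The last formula, applied to round $k-1$, shows that $\delta=O(|m_k-m_{k-1}|+V_{k-1})$. This proves (\ref{pulses}).
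\end{IEEEproof}

\section{Control without Communication}\label{Control_Sec}

Choose a leader in each block, and let $v_0=0$. Write
\[
d(v)=(v,G_0v+H_0\bar w),\qquad \varepsilon_k=v_k-\rho(\bar w).
\]
Every round begins with the same two steps.
\begin{enumerate}
\item Each station measures $\hat y_i$ as in (\ref{measure}).
\item Each station other than a leader sends its set point and $\hat y_i$ to its leader, using one virtual link per scalar.
\end{enumerate}
The leader of block $a$ then holds $\Pi_ad(v_k)+O(V_k)$. By Theorem \ref{thm:link}, for $k\ge1$ these steps use pulses of size
\begin{equation}\label{gather}
O(|\varepsilon_{k-1}|+|\varepsilon_k|+V_{k-1}+V_k).
\end{equation}

\subsection{Linear Targets}

If $\rho$ is linear, each $\Pi_a\cO$ is a subspace. Let $Q_a$ be a matrix with this kernel, and let $\Theta$ be obtained by stacking the matrices
\[
Q_a\Pi_a\begin{bmatrix}I\\G_0\end{bmatrix}
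\]
over all blocks. Since $d(\rho(\bar w))\in\cO$, we have
\begin{equation}\label{residual}
\big(Q_a\Pi_ad(v)\big)_a=\Theta\,(v-\rho(\bar w)).
\end{equation}

\begin{theorem}\label{thm:linear}
For a stable, strongly connected plant and a linear target $\rho$, the following are equivalent:
\begin{enumerate}
\item[(a)] a linear decentralized controller reaches $\rho$;
\item[(b)] $\rho$ is verifiable;
\item[(c)] $\Theta$ has full column rank.
\end{enumerate}
If they hold, then for every $T>0$ the controller can be chosen to be $T$-periodic with finitely many state variables. Under this controller, if $w(t)=\bar w$ for $t\ge t_0$, then $u(t)=\rho(\bar w)$ for $t\ge t_0+3T$.
\end{theorem}

\begin{IEEEproof}
Theorem \ref{thm:necessity} shows that (a) implies (b), and (\ref{residual}) shows that (b) and (c) are equivalent. Assume (c), and complete each round as follows.
\begin{enumerate}
\item[3)] Each leader multiplies its data by $Q_a$ and broadcasts the result. By (\ref{residual}), every station obtains $\Theta\varepsilon_k+O(V_k)$.
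\item[4)] Each station applies a left inverse of $\Theta$, and subtracts its own components of the result from its set point.
\end{enumerate}
The input in each slot depends only on earlier slots, so the closed loop has a unique smooth solution. All operations are linear and $T$-periodic.

Step 4 gives $\varepsilon_{k+1}=O(V_k)$, and the pulses of step 3 have size $O(|\varepsilon_k|+V_k)$. Together with (\ref{gather}), this shows that in each round $k\ge2$, the signal $u-\rho(\bar w)$ is a combination of finitely many fixed smooth waveforms with coefficients $O(V_{k-2}+V_{k-1}+V_k)$. Since $V_k$ decays geometrically, $u-\rho(\bar w)\in\cD$. If $w$ is constant from $t_0$ on, the coefficients vanish for $k\ge\lceil t_0/T\rceil+2$.
\end{IEEEproof}

We can now answer the question in the title. Give station $i$ a private admissible scalar signal $m$ with limit $\bar m$, and ask another station $j$ to produce an estimate $\hat m$. We say that the plant \emph{can replace the link} from $i$ to $j$ if some linear decentralized controller achieves $\hat m-\bar m\in\cD$ and $u\in\cD$, for all $x(0)$ and all admissible $w$ and $m$.

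\begin{corollary}\label{cor:link}
The plant can replace the link from $i$ to $j$ if and only if $i$ and $j$ lie in the same block.
\end{corollary}

\begin{IEEEproof}
Regard $m$ as a further disturbance, measured by $i$, and $\hat m$ as a further input of $j$ that affects nothing. The transfer matrices become $\operatorname{diag}(G,0)$ and $\operatorname{diag}(H,1)$, so the blocks do not change. The target is $(u,\hat m)=(0,\bar m)$. If $i$ and $j$ share a block, a steady state that looks optimal to all blocks has $u=0$ and $\hat m=\bar m$. Otherwise, every steady state with $u=0$ looks optimal to all blocks, whatever the value of $\hat m$. Apply Theorem \ref{thm:linear}.
\end{IEEEproof}

\subsection{Constrained Targets}

For a nonlinear target, the residuals of the blocks need not determine the correction. We therefore broadcast all the data, scaled by a factor that vanishes at the optimum.

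\begin{theorem}\label{thm:nonlinear}
Let $\rho$ be verifiable. Suppose either that $\rho$ is continuous and piecewise affine, or that $\rho$ is Lipschitz and there is a single block. Then a periodic, possibly nonlinear, decentralized controller reaches $\rho$.
\end{theorem}

\begin{IEEEproof}
The controller is constructed and analyzed in Appendix \ref{App_Nonlinear}.
\end{IEEEproof}

When $\cA_1=\cA^*$, Theorems \ref{thm:necessity} and \ref{thm:nonlinear} show that a continuous piecewise affine target can be reached if and only if it is verifiable. They also give a one-step test under which the whole communication network is redundant.

\begin{corollary}\label{cor:central}
Suppose that $\im[\alpha,G]\subset\im H$ only for constant $\alpha$. Then every Lipschitz target that a centralized controller can reach with the same sensors can be reached without communication.
\end{corollary}

\begin{IEEEproof}
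We have $\cA_1=\cA_0$, so there is a single block. A centralized controller is the case $N=1$. By Theorem \ref{thm:necessity}(b), its target is verifiable by a single block, and Theorem \ref{thm:nonlinear} applies.
\end{IEEEproof}

\section{Frequency Control under Link Failures}\label{Grid_Sec}

\subsection{Any Number of Failures}

Consider a connected grid with $n$ buses and dynamics
\begin{equation}\label{swing}
\dot\theta=\omega,\qquad M\dot\omega=-D\omega-L\theta+u+p .
\end{equation}
The inertia and droop matrices $M$ and $D$ are diagonal and positive, and $L$ is the Laplacian weighted by the line susceptances. The adjustable power $u$ is supported on a set $\cN_G$. The disturbance $p$ is supported on a nonempty set $\cN_L$. These sets may overlap, and we assume that together they contain every bus. In the model of \cite{source}, both contain every bus.

The \emph{optimal dispatch} minimizes $\sum_{j\in\cN_G}c_ju_j^2/2$ subject to $\mathbf 1^T(u+p)=0$, where $c_j>0$. It is a linear target, characterized by power balance and equal marginal costs $c_ju_j$.

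The surviving communication links divide $\cN_G$ into connected groups $\Gamma_i$, and we treat each group as one station. Station $i$ measures the frequencies at its buses. It may also measure any linear combinations of line flows, each of which has the form $\ell^T\theta$ with $\ell^T\mathbf 1=0$. We take the angles modulo a common shift. The plant is then stable, by the usual energy argument. It is strongly connected, because each input changes the steady-state frequency.

Let $\cY_i\subset\R^n$ be spanned by the meter vectors $\ell$ of station $i$, the vectors $\e_j$ for $j\in\Gamma_i$, and the vectors $L\e_j$ for $j\in\Gamma_i\setminus\cN_L$. The last vectors appear because a bus without uncertain load can infer its net export from (\ref{swing}). For a set $S$ of stations, let $\cY_S=\sum_{i\in S}\cY_i$.

\begin{theorem}\label{thm:grid}
Suppose that this grid is controllable from $u$. A decentralized controller, linear or not, can reach the optimal dispatch if and only if
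\begin{equation}\label{cut}
\cY_S\cap\cY_{S^c}\ne\{0\}
\end{equation}
for every nonempty proper set $S$ of stations. In that case there is a single block, and both the finite settling time of Theorem \ref{thm:linear} and Corollary \ref{cor:central} apply.
\end{theorem}

\begin{IEEEproof}
Call $(\ell_i)$ a \emph{relation} if $\ell_i\in\cY_i$ and $\sum_i\ell_i=0$. Let $\cA'$ be the set of $\alpha$ with $\sum_i\alpha_i\ell_i=0$ for every relation. We first show that $\cA_1=\cA^*=\cA'$.

Work over $\R(s)$, and let $Z=Ms^2+Ds+L$. A pair $(u,y)$ satisfies $y-Gu\in\im H$ exactly when $y$ is the reading of an angle vector $\theta$ with $(Z\theta)_j=u_j$ for all $j\notin\cN_L$. Given such a pair, $\Lambda_\alpha(u,y)$ has the same property exactly when some $\theta'$ satisfies
\begin{equation}\label{paste}
\ell^T\theta'=\alpha_i\,\ell^T\theta\quad\text{for all $i$ and all $\ell\in\cY_i$}.
\end{equation}
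This linear system has real coefficients. It is solvable if and only if $(\sum_i\alpha_i\ell_i)^T\theta=0$ for every relation.

If $\alpha\in\cA'$, it is always solvable. Taking $y=Gu$ gives $\alpha\in\cA_1$, and taking $u=0$ gives $\Lambda_\alpha\im H\subset\im H$. Conversely, let $\alpha\in\cA_1$, and let $\xi=\sum_i\alpha_i\ell_i$ for a relation. Then (\ref{paste}) is solvable for every $\theta=Z^{-1}u$. Hence the transfer function from $u$ to $\xi^T\omega$ is zero, and controllability forces $\xi=0$. Thus $\cA_1=\cA'$ and $\cS_1=\cS_0$, which gives $\cA^*=\cA_1$.

The indicator of $S$ lies in $\cA'$ exactly when $\cY_S\cap\cY_{S^c}=\{0\}$. So the cut condition says that there is a single block. A steady state that looks optimal to this block has zero frequency deviation and equal marginal costs. It is therefore optimal, and Theorem \ref{thm:linear} applies.

Now suppose that (\ref{cut}) fails for some $S$, which is then a union of blocks. Take an optimal steady state $(\theta,u)$ with nonzero marginal cost. Let $\alpha$ be the indicator of $S$, and solve (\ref{paste}) over $\R$. Set $u'=\Lambda_\alpha u$ and $p'=L\theta'-u'$. By (\ref{paste}), $p'$ vanishes outside $\cN_L$, so this defines a steady state with $\omega=0$. The stations in $S$ see the chosen optimal steady state, and the others see the optimal steady state for $p=0$. The marginal costs differ, so the target is not verifiable. By Theorem \ref{thm:necessity}(b), no decentralized controller reaches it.
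\end{IEEEproof}

The model of \cite{source} is controllable, since every bus has an input. If bus $j$ meters the line $(j,k)$, then $\e_k$ belongs to the spaces of the stations at both ends. Meters on a spanning tree thus give (\ref{cut}), however many links fail. When the generator buses carry no uncertain load, flow meters may be unnecessary.

\begin{corollary}
In Theorem \ref{thm:grid}, let $\cN_G$ and $\cN_L$ be disjoint, of sizes $n_G\ge2$ and $n_L$. Suppose that there are no links and no flow meters. Suppose also that any $\min(n_G,n_L)$ columns of the load-by-generator submatrix $L_{LG}$ are independent. Then the optimal dispatch can be reached if and only if $n_G>n_L$.
\end{corollary}

\begin{IEEEproof}
The relations are $\ell_j=a_j\e_j+b_jL\e_j$ with $L_{LG}b=0$ and $a=-L_{GG}b$. If $n_G\le n_L$, they are all zero, and (\ref{cut}) fails. If $n_G>n_L$, fix $S$ and choose $n_L+1$ generators that meet both $S$ and $S^c$. The independence assumption gives a kernel vector $b$ whose support is exactly this set. The load coordinates of $\sum_{j\in S}\ell_j$ form a nontrivial combination of at most $n_L$ columns. This sum is therefore a nonzero element of $\cY_S\cap\cY_{S^c}$.
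\end{IEEEproof}

\subsection{Impact of Sensor Errors}

A sensor error that is not included in $w$ can change the block sums of a register and leave a lasting offset. This sensitivity cannot be designed away. Take the model of \cite{source} with at least two stations, and add a separate disturbance to every sensor through the filter $s/(s+1)$. These errors die out, so the steady states do not change. However, $H$ now has full row rank, and $\cA_1=\R^N$. A steady state with $\theta=0$, $p=-u$ and a different marginal cost for each station looks optimal to all of them. By Theorem \ref{thm:necessity}(b), no decentralized controller reaches the optimal dispatch.

\section{Conclusion}\label{Conclusion_Sec}

We determined which communication links a stable, strongly connected linear plant can replace under linear control: those inside the blocks of the recursion (\ref{recursion}). The same blocks decide which linear targets such controllers can reach exponentially fast. We then extended the construction to constrained targets, and reduced the criterion to a cut condition for a class of linearized grids.

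Our controllers need the plant model and a common clock. Their pulses can be large, especially for short periods, and constraints are enforced only in the limit. The impossibility results concern exponential convergence in the sense of Definition \ref{def:controller}. We leave open whether nonlinear controllers can reach a target that is not verifiable when $\cA_1\ne\cA^*$.

\appendices

\section{Proof of Lemma \ref{lem:transients}}\label{App_Transients}

(i) Given $\eta,\nu\in\cD$, set $u=\chi(\partial)\eta$, $w=\chi(\partial)\nu$ and
\[
x=\adj(\partial I-A)(B\eta+E\nu).
\]
Then $(\partial I-A)x=Bu+Ew$, and the output is $\tilde G(\partial)\eta+\tilde H(\partial)\nu$. Take $\nu=0$ or $\eta=0$.

(ii) The difference is a trajectory with zero initial state, zero disturbance and an input $u\in\cD$. Solve $\chi(\partial)\eta=u$ with zero initial conditions. Since $\chi$ is Hurwitz, $\eta\in\cD$. The entries of $\adj(sI-A)$ have degree less than that of $\chi$, so the state constructed in (i) starts at zero. By uniqueness, the difference equals $(\chi(\partial)\eta,\tilde G(\partial)\eta)$.

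(iii) We first show that $\pi(\partial)$ maps $\cD$ onto $\cD$ for every nonzero real polynomial $\pi$. For $f\in\cD$ and complex $\lambda$, a solution of $(\partial-\lambda)\eta=f$ is
\[
\eta(t)=
\begin{cases}
\int_0^te^{\lambda(t-\tau)}f(\tau)\,d\tau,&\operatorname{Re}\lambda<0,\\[2pt]
-\int_t^\infty e^{\lambda(t-\tau)}f(\tau)\,d\tau,&\operatorname{Re}\lambda\ge0.
\end{cases}
\]
It decays exponentially, and its derivatives decay at the same rate because $\dot\eta=\lambda\eta+f$. Apply this to each linear factor of $\pi$, and take the real part at the end.

Now let $\alpha\in\cA_{k+1}$. Clearing denominators in (\ref{recursion}) gives a nonzero polynomial $\pi$ and polynomial matrices $X_\beta$, indexed by a basis of $\cA_k$, such that
\[
\pi\,[\alpha,\tilde G]=\sum_\beta\Lambda_\beta\tilde HX_\beta .
\]
Given $\eta\in\cD$, choose $\eta'\in\cD$ with $\pi(\partial)\eta'=\eta$. With every polynomial evaluated at $\partial$,
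\[
\Lambda_\alpha(\chi\eta,\tilde G\eta)=(\chi\Lambda_\alpha\eta,\tilde G\Lambda_\alpha\eta)+\sum_\beta\Lambda_\beta(0,\tilde HX_\beta\eta').
\]
The first term lies in $\cU$, and the others lie in the spaces $\Lambda_\beta\cH$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:nonlinear}}\label{App_Nonlinear}

Fix an admissible $w$. In this appendix, the constants in the analysis may depend on $w$. The controller does not.

\subsection{An Error Bound}

If $H_0\bar w=H_0\bar w'$, the optimal steady state for $\bar w'$ is also a steady state for $\bar w$. Verifiability then gives $\rho(\bar w)=\rho(\bar w')$. With $H_0^+$ the pseudoinverse, define
\[
g(u,y)=\rho\big(H_0^+(y-G_0u)\big).
\]
It follows that $g(d(v))=\rho(\bar w)$ for every $v$. Under either hypothesis of the theorem, $g$ is Lipschitz. Let
\[
\sigma(v)=\sum_a\dist\big(\Pi_ad(v),\Pi_a\cO\big).
\]
This function is Lipschitz and vanishes at $\rho(\bar w)$. We claim that, on each bounded set of $v$, there is $c\in(0,1]$ with
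\begin{equation}\label{errorbound}
\sigma(v)\ge c\,|v-\rho(\bar w)|.
\end{equation}

If there is a single block, this holds because $(u,y)\mapsto u-g(u,y)$ is Lipschitz and vanishes on $\cO$. If $\rho$ is continuous and piecewise affine, each $\Pi_a\cO$ is a finite union of closed polyhedra. Since we use the maximum norm, $\sigma$ is then continuous and piecewise affine. By verifiability, its only zero is $\rho(\bar w)$. Near this zero, it is positively homogeneous in $v-\rho(\bar w)$, which gives (\ref{errorbound}) locally. Compactness gives it on the rest of the bounded set.

\subsection{The Controller}

After steps 1 and 2 of Section \ref{Control_Sec}, each round continues as follows.
\begin{enumerate}
\item[3)] Each leader broadcasts the distance from its data to $\Pi_a\cO$. Station $j$ adds the received numbers and takes the positive part. It obtains $\sigma_j=\sigma(v_k)+O(V_k)$.
\item[4)] Each station $i$ broadcasts its set point and $\hat y_i$, both multiplied by $\sigma_i$.
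\item[5)] If $\sigma_j=0$, station $j$ keeps its set point. Otherwise, it divides the vector received in step 4 by $\sigma_j$ and applies $g$. It moves each coordinate of its set point as close as possible to the corresponding coordinate of the result, by a step of at most $\sigma_j$.
\end{enumerate}
As before, the closed loop has a unique smooth solution.

\subsection{Convergence}

Let $W_k=V_k(1+|\varepsilon_k|)$. The sequence $V_k$ is bounded, and both $|d(v_k)|$ and $\sigma(v_k)$ are $O(1+|\varepsilon_k|)$. Hence station $j$ receives $\sigma_jd(v_k)+O(W_k)$ in step 4. If $\sigma_j>0$, it therefore aims at $\rho(\bar w)+O(W_k/\sigma_j)$.

With an exact aim, the error in each of its coordinates would be at most $\max(|\varepsilon_k|-\sigma_j,0)$ after the step. The new coordinate is a $1$-Lipschitz function of the aim, and it ranges over an interval of length $2\sigma_j$. The inexact aim thus adds at most
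\[
\min\{O(W_k/\sigma_j),\,2\sigma_j\}=O(\sqrt{W_k}).
\]
If $\sigma_j=0$, nothing is added. Since $V_k=O(\sqrt{W_k})$, we obtain
\begin{equation}\label{descent}
|\varepsilon_{k+1}|\le\max\big(|\varepsilon_k|-\sigma(v_k),0\big)+O(\sqrt{W_k}).
\end{equation}

In particular, $1+|\varepsilon_{k+1}|\le(1+|\varepsilon_k|)(1+O(\sqrt{V_k}))$. The sum of the $\sqrt{V_k}$ is finite, so $\varepsilon_k$ is bounded. Now (\ref{errorbound}) and (\ref{descent}) give
\[
|\varepsilon_{k+1}|\le(1-c)|\varepsilon_k|+O(\sqrt{V_k}),
\]
and $\varepsilon_k$ decays geometrically. The pulses of steps 3 and 4 have size $O(|\varepsilon_k|+V_k)$, and the others satisfy (\ref{gather}). Therefore $u-\rho(\bar w)\in\cD$. \hfill$\blacksquare$

\end{document}
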